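# GUESSING AN OUTPUT OF A STATIONARY PROCESS BY LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An unknown stationary process with finitely or countably many symbols is observed from time 1 on. Ornstein proved that one can make guesses, each based on finitely many observations, that converge with probability one to the conditional probability of a given symbol at time 0, given all later outputs. We give a short proof. Our guesses are averages of observed frequencies, revised at times fixed in advance, and the bounds on their mean square errors telescope. No ergodic theorem, recurrence theorem, stopping time or law of large numbers is used. Martingale convergence enters only to identify the limit.

## Introduction

Let $\dots,a_{-1},a_0,a_1,\dots$ be a stationary process with outputs 0 and 1.\* It need not be ergodic. Put

$$G_k=P(a_0=1\mid a_1,\dots,a_k),\qquad G_\infty=P(a_0=1\mid a_1,a_2,\dots).$$

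The martingale convergence theorem† gives $G_k\to G_\infty$ with probability one.

To compute $G_k$ one must know the law of the process. Cover asked whether an observer who does not know the law can still approach $G_\infty$. That is, are there functions $F_n(a_1,\dots,a_n)$, the same for all processes, that converge to $G_\infty$ with probability one? Ornstein [8] showed that there are. Our aim is a simpler proof of his theorem.

Since the time reversal of a stationary process is stationary, the problem is the same as guessing the next output from longer and longer stretches of the past. When the process is deterministic, $G_\infty=a_0$, so with probability one the rounded guesses are eventually exactly right.

Algoet [1] extended the theorem to outputs in a Polish space. The simplest earlier proof we know is that of Morvai, Yakowitz and Györfi [7], who average the symbols found at the recurrence times of a nested sequence of random words. They need recurrence to show that their scheme is defined, a lemma on the conditional law of the symbol at a recurrence time, and the strong law for martingale differences along the resulting stopping times. We need none of these. Up to the final appeal to martingale convergence, we only expand squares and sum inequalities. Like theirs, our scheme uses far too much data to be practical.

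The ingredients of our two lemmas are known. The frequencies $g$ below are Ornstein's. Lemma 2 is the standard bound for "following the leader" under square loss [2, Chapter 3], proved here with Welford's identity [9]. Lemma 1 is a square loss version of an averaging argument used for logarithmic loss by Han, Jana and Wu [4, Lemma 6] and by Han, Jiang and Wu [5, Proposition 1]. In related work, Morvai, Yakowitz and Algoet [6] obtain guesses that converge in the mean from universal codes. Dębowski [3, Theorem 6] states a strong consistency result for averaged guesses, which takes a universal density as its input and assumes finite entropy rate. None of these results is assumed here. The step we have not found in earlier work is the telescoping inequality (2), which turns a bound on mean error into convergence with probability one.

We turn to the scheme. Fix $k\ge1$, let $N=4^k$, and write

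$$w_t=(a_{t+1},\dots,a_{t+k})$$

for the word of length $k$ that follows time $t$. For $t\le n$, let $g(t,n)$ be the average of the $a_s$ over those $s$ with $t<s\le n$ and $w_s=w_t$. If there is no such $s$, let $g(t,n)=0$. Define

$$f_k=\frac1N\sum_{n=0}^{N-1}g(0,n).$$

This is a function of $a_1,\dots,a_{k+4^k}$ with values in $[0,1]$. Now let

$$k_1=1,\qquad k_{i+1}=k_i+4^{k_i}.$$

*At time $k_{i+1}$ we guess $f_{k_i}$, and we keep this guess until time $k_{i+2}$.* Thus $F_n=f_{k_i}$ for $k_{i+1}\le n<k_{i+2}$. For $n<k_2$ put $F_n=0$.

**THEOREM.** *For every stationary process with outputs 0 and 1, $F_n\to G_\infty$ with probability one. For any finite or countable set of symbols and any symbol $b$, there is likewise a scheme, not depending on the stationary process, whose guesses converge to $P(a_0=b\mid a_1,a_2,\dots)$ with probability one.*

Let $e_k=E(a_0-G_k)^2$. This is the least mean square error with which someone who knows the law can guess $a_0$ from $k$ outputs. The first lemma says that $f_k$, which sees more outputs but does not know the law, does almost as well.

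**LEMMA 1.** *For every stationary process with outputs 0 and 1 and every $k\ge1$,*

$$E(a_0-f_k)^2\le e_k+(1+2k)2^{-k}.$$

We first show how this gives the theorem.

**PROOF OF THE THEOREM FOR TWO SYMBOLS.** If $h$ is a function of $a_1,\dots,a_n$, then $a_0-G_n$ is orthogonal to $h-G_n$, so

$$E(h-G_n)^2=E(a_0-h)^2-e_n. \tag{1}$$

Take $h=f_{k_i}$ and $n=k_{i+1}$. By Lemma 1,

$$E\,(f_{k_i}-G_{k_{i+1}})^2\le e_{k_i}-e_{k_{i+1}}+(1+2k_i)2^{-k_i}. \tag{2}$$

Sum over $i$. The differences telescope and $0\le e_k\le1$, so

$$E\sum_{i\ge1}(f_{k_i}-G_{k_{i+1}})^2\le 1+\sum_{k\ge1}(1+2k)2^{-k}<\infty .$$

With probability one the series on the left is therefore finite, and its terms tend to 0. Since $G_{k_{i+1}}\to G_\infty$, we get $f_{k_i}\to G_\infty$, that is, $F_n\to G_\infty$. ∎

Lemma 1 rests on a fact about arbitrary numbers: guessing each term of a list by the mean of the earlier terms is nearly as good as guessing the best constant.

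**LEMMA 2.** *Let $x_1,\dots,x_r\in[0,1]$, where $r\ge1$. Put $m_0=0$ and $m_j=(x_1+\dots+x_j)/j$. For every real $c$,*

$$\sum_{j=1}^r(x_j-m_{j-1})^2\le\sum_{j=1}^r(x_j-c)^2+1+\log r .$$

**PROOF.** Put $d_j=x_j-m_{j-1}$. Substituting $x_j=m_{j-1}+d_j$ and $m_j=m_{j-1}+d_j/j$ and expanding the squares gives

$$d_j^2=(x_j-c)^2+(j-1)(m_{j-1}-c)^2-j(m_j-c)^2+d_j^2/j .$$

Sum over $j$. The two middle terms telescope to $-r(m_r-c)^2\le0$. Since $|d_j|\le1$, the last terms add up to at most $\sum_{j\le r}1/j\le1+\log r$. ∎

**PROOF OF LEMMA 1.** By stationarity, the pair $(a_0,g(0,N-t))$ has the same law as $(a_t,g(t,N))$. With the convexity of the square, this gives

$$N\,E(a_0-f_k)^2\le\sum_{t=1}^N E\big(a_0-g(0,N-t)\big)^2=E\sum_{t=1}^N\big(a_t-g(t,N)\big)^2. \tag{3}$$

Write $G_k=G(w_0)$, where $G$ is a function on words of length $k$. Fix a realization of the process, and sort the times $1,\dots,N$ into at most $2^k$ classes according to the word $w_t$. If we run through one class in decreasing order of $t$, then $g(t,N)$ is exactly the mean of the outputs already met in that class, and is 0 at the first step. Apply Lemma 2 to the class of each word $w$, with $c=G(w)$, and add:

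$$\sum_{t=1}^N\big(a_t-g(t,N)\big)^2\le\sum_{t=1}^N\big(a_t-G(w_t)\big)^2+2^k(1+\log N).$$

By stationarity, each term of the sum on the right has expectation $e_k$. So (3) is at most $Ne_k+2^k(1+\log N)$. Divide by $N=4^k$ and use $\log N\le2k$. ∎

**PROOF OF THE THEOREM FOR FINITELY OR COUNTABLY MANY SYMBOLS.** Only the notation changes. List all the events $\{a_u=v\}$, with $u\ge1$ and $v$ a symbol, as $B_1,B_2,\dots$. Let $w_0$ be the binary word of length $k$ that records which of $B_1,\dots,B_k$ occur, and let $w_t$ be the same word for the shifted sequence $(a_{t+u})_{u\ge1}$. Let $y_t$ be the indicator of $\{a_t=b\}$. Define $g$ and $f_k$ by averaging the $y_s$ in place of the $a_s$, and put $G_k=E(y_0\mid w_0)$ and $e_k=E(y_0-G_k)^2$.

Lemma 1 holds with $y_0$ in place of $a_0$, because its proof needs only that $(y_t,w_t)$ is stationary, that $0\le y_t\le1$, and that $w_t$ takes at most $2^k$ values. Each $f_k$ is a function of the indicators of finitely many $B_j$. We can therefore fix $k_1<k_2<\cdots$, independently of the process, so that $f_{k_i}$ is determined by $B_1,\dots,B_{k_{i+1}}$. Then (1) holds for functions $h$ determined by $B_1,\dots,B_n$, again with $y_0$ in place of $a_0$, and (2) follows. As before, $f_{k_i}-G_{k_{i+1}}\to0$ with probability one.

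The $B_j$ generate the same $\sigma$-field as $a_1,a_2,\dots$, so $G_k\to P(a_0=b\mid a_1,a_2,\dots)$ with probability one. At time $n$ we guess $f_{k_i}$ for the largest $i$ such that $B_1,\dots,B_{k_{i+1}}$ concern only times up to $n$, and we guess 0 if there is no such $i$. This $i$ tends to infinity with $n$, so the guesses converge to the required limit. ∎

---

\* Finite and countable sets of symbols are treated at the end of the paper.

† We use it in Lévy's form: if $Y$ is bounded and $\mathcal F_1\subset\mathcal F_2\subset\cdots$ are $\sigma$-fields that together generate $\mathcal F$, then $E(Y\mid\mathcal F_k)\to E(Y\mid\mathcal F)$ with probability one.
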